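# A SHORT PROOF OF THE KUHN-TUCKER CONDITIONS IN SEMI-INFINITE MULTIOBJECTIVE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Caristi, Ferrara and Ştefănescu studied differentiable multiobjective programs in $\mathbb R^n$ with restrictions indexed by a compact set, the restrictions and their gradients being jointly continuous. Under a weak Slater condition and a generalized invexity assumption, they proved that a weakly efficient solution satisfies Kuhn-Tucker conditions with at most $n$ restrictions. We prove this theorem by a single minimization of the Euclidean norm, without a separation theorem, a theorem of the alternative or Carathéodory's theorem. The Fritz John conditions follow from the same proof. Under the hypotheses of the theorem, one change of objectives gives positive objective multipliers at properly efficient solutions.

*AMS 2020 Subject Classification:* 90C34, 90C29, 90C46.

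*Key words:* semi-infinite programming, efficiency, Kuhn-Tucker conditions, invexity.

## INTRODUCTION

Multiplier rules for a compact family of inequalities go back to John [12], and are now a basic part of semi-infinite programming; see the surveys [11] and [14]. To exclude vanishing objective multipliers, one often combines Slater's condition with convexity of the restrictions. Since the work of Hanson [10], many weaker properties have been used in place of convexity, among them the $(\Phi,\rho)$-invexity of [5]. Caristi, Ferrara and Ştefănescu [6] weakened this notion further and applied it to semi-infinite multiobjective problems. Nondifferentiable problems were later considered in [2].

Our subject is the main necessity result of [6], its Theorem 5. The proof given there follows the classical scheme. A lemma on feasible directions shows that a system of strict linear inequalities is inconsistent. Strict separation, which needs the closedness of the convex hull of a compact set, then places the origin in a convex hull of gradients. Carathéodory's theorem yields finitely many Fritz John multipliers, and the constraint qualification turns them into Kuhn-Tucker multipliers. The elementary proofs in [3] and [4] concern finitely many restrictions.

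We apply the constraint qualification first, and never form the full convex hull. Among the convex combinations of the objective gradients and at most $n+1$ active restriction gradients, we take a shortest one. The qualification lets us drop one restriction, and the place thus freed lets us shorten the combination unless it is zero. The existence of multipliers and the bound $n$ are therefore obtained together. The only tools are compactness, the mean value theorem and the linear dependence of $n+1$ vectors in $\mathbb R^n$.

The individual devices are known. Discarding a point of a nearest simplex and bringing in a better one is the idea of Wolfe's algorithm [15] and of Bárány's proof of the colorful Carathéodory theorem [1]. Our Step 1 is one elimination of the kind iterated in the usual proof of Carathéodory's theorem. Step 2 is a limit argument familiar from the study of maximum functions [8]. What we contribute is their arrangement into a direct proof.

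We consider the problem

$$(VP):\quad \min\{f(x)\mid x\in X_0,\ g(x,y)\le 0\ \ \forall y\in Y\}.$$

The standing assumptions are those of the necessity results in [6]. The set $X_0\subseteq\mathbb R^n$ is open, and $Y$ is a nonempty compact subset of a Banach space. The functions $f=(f_1,\dots,f_p):X_0\to\mathbb R^p$ and $g(\cdot,y):X_0\to\mathbb R$, $y\in Y$, are differentiable, and

$$g \text{ and } \nabla_x g \text{ are continuous on } X_0\times Y. \tag{1}$$

We write $X$ for the feasible set. For $a\in X$, the active indices form the compact, possibly empty, set $J(a)=\{y\in Y\mid g(a,y)=0\}$. Lists of indices $y^1,\dots,y^k$ may contain repetitions, and empty sums are zero.

*Definition* 1. A point $a\in X$ is *weakly efficient* if no $x\in X$ satisfies $f_i(x)<f_i(a)$ for all $i$.

*Definition* 2 (Geoffrion [9]). A point $a\in X$ is *properly efficient*, with constant $K>0$, if for all $x\in X$ and $\ell$ with $f_\ell(x)<f_\ell(a)$ there is an index $j$ such that

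$$f_\ell(a)-f_\ell(x)\le K\,(f_j(x)-f_j(a)).$$

This inequality forces $f_j(x)>f_j(a)$. Hence such a point is efficient in the sense of Pareto and, in particular, weakly efficient.

## $(\Phi,\rho)^w$-INVEXITY AND SLATER'S CONDITION

Fix a function $\Phi:X_0\times X_0\times\mathbb R^{n+1}\to\mathbb R$. Its last argument is written $(v,r)$, with $v\in\mathbb R^n$ and $r\in\mathbb R$. As in [6], we assume that

$$\Phi(x,a,(0,r))\ge 0\quad\text{for all } x,a\in X_0 \text{ and } r\ge 0. \tag{2}$$

A function $\psi$ on $\mathbb R^{n+1}$ is *quasi-convex* if all the sets $\{\psi\le\alpha\}$ are convex. In [6] it is called *strictly quasi-convex* if, in addition, $\psi(tu+(1-t)v)<0$ whenever $\psi(u)<0$, $\psi(v)\le0$ and $0<t<1$. We shall not use this additional property.

*Definition* 3. Let $\rho:X_0\times X_0\to\mathbb R$. A differentiable function $h:X_0\to\mathbb R$ is *$(\Phi,\rho)^w$-semistrict quasi invex at $a$* if, for every $x\in X$, the function $\Phi(x,a,\cdot)$ is strictly quasi-convex and

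$$h(x)<h(a)\ \Longrightarrow\ \Phi\big(x,a,(\nabla h(a),\rho(x,a))\big)<0.$$

The *weak Slater condition* reads:

$$\text{for all } y^1,\dots,y^{n+1}\in Y,\ \text{ some } x\in X \text{ satisfies } g(x,y^j)<0,\ j=1,\dots,n+1. \tag{3}$$

These notions enter only through the following observation, which is also the closing argument in the proof of [6, Theorem 5].

LEMMA 1. *Let $a\in X$ and assume* (3). *For each $y\in J(a)$, let $g(\cdot,y)$ be $(\Phi,\rho_y)^w$-semistrict quasi invex at $a$, with $\rho_y(x,a)\ge0$ for all $x\in X$. Then*

$$\sum_{j=1}^k\mu_j\nabla_xg(a,y^j)\ne0\quad\text{whenever } 1\le k\le n+1,\ \ y^j\in J(a),\ \ \mu\in\mathbb R^k_+\setminus\{0\}. \tag{4}$$

*Proof.* We may suppose that $\sum_j\mu_j=1$. By (3), some $x\in X$ satisfies $g(x,y^j)<0=g(a,y^j)$ for all $j$. So $\Phi(x,a,\cdot)$ is negative at each point $(\nabla_xg(a,y^j),\rho_{y^j}(x,a))$. By quasi-convexity, it is negative at their convex combination $(v,r)$ with weights $\mu_j$. Since $r\ge0$, (2) gives $v\neq0$. □

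## NECESSARY CONDITIONS

The main result is Theorem 5 of [6], with its original hypotheses.

THEOREM 1. *Let $a$ be a weakly efficient solution of $(VP)$ and assume* (3). *For each $y\in J(a)$, let $g(\cdot,y)$ be $(\Phi,\rho_y)^w$-semistrict quasi invex at $a$, with $\rho_y(x,a)\ge0$ for all $x\in X$. Then there are $0\le k\le n$, $y^1,\dots,y^k\in J(a)$, $\lambda\in\mathbb R^p_+\setminus\{0\}$ and $\mu\in\mathbb R^k_+$ such that*

$$\sum_{i=1}^p\lambda_i\nabla f_i(a)+\sum_{j=1}^k\mu_j\nabla_xg(a,y^j)=0. \tag{5}$$

*Proof.* Let $D$ be the set of all vectors

$$z=\sum_{i=1}^p\lambda_i\nabla f_i(a)+\sum_{j=1}^k\mu_j\nabla_xg(a,y^j), \tag{6}$$

where $0\le k\le n+1$, $y^j\in J(a)$, and the weights $\lambda_i,\mu_j$ are non-negative with total sum $1$. For each $k$, these vectors form a continuous image of the product of a simplex and $J(a)^k$. Thus $D$ is compact, and it is nonempty because $k=0$ is allowed. Choose $z\in D$ of least Euclidean norm.

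*Step* 1. *We may assume that $k\le n$ in* (6). If $k=n+1$, take $c\in\mathbb R^{n+1}\setminus\{0\}$ with $\sum_jc_j\nabla_xg(a,y^j)=0$, choosing its sign so that $\sum_jc_j\le0$. By (4) applied to $-c$, some $c_j$ is positive. Replace $\mu$ by $\mu-\tau c$, where $\tau=\min\{\mu_j/c_j\mid c_j>0\}$. Then (6) still holds, the weights remain non-negative, and some $\mu_j$ becomes zero. The total sum is now $s=1-\tau\sum_jc_j\ge1$. So $z/s$ is again a shortest vector of $D$, and it uses at most $n$ restrictions. We take it as $z$.

*Step* 2. *Among the vectors $\nabla f_i(a)$, $1\le i\le p$, and $\nabla_xg(a,y)$, $y\in J(a)$, there is a vector $q$ with $\langle q,z\rangle\le0$.* Suppose that $\langle\nabla f_i(a),z\rangle>0$ for all $i$, and put $x_m=a-z/m$. For large $m$, the segment $[a,x_m]$ lies in $X_0$ and $f_i(x_m)<f_i(a)$ for all $i$. By weak efficiency $x_m\notin X$, so $g(x_m,y_m)>0\ge g(a,y_m)$ for some $y_m\in Y$. The mean value theorem gives $\xi_m\in[a,x_m]$ with

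$$\langle\nabla_xg(\xi_m,y_m),z\rangle=m\big(g(a,y_m)-g(x_m,y_m)\big)<0.$$

Along a subsequence, $y_m\to y\in Y$. Passing to the limit by (1), we obtain $g(a,y)=0$ and $\langle\nabla_xg(a,y),z\rangle\le0$.

*Step* 3. *The vector $z$ is zero.* Since $k\le n$, there is room in (6) for $q$, so $(z+tq)/(1+t)\in D$ for every $t>0$. By minimality,

$$(1+t)^2\|z\|^2\le\|z+tq\|^2\le\|z\|^2+t^2\|q\|^2 .$$

Hence $2\|z\|^2\le t\|q\|^2$ for every $t>0$, and $z=0$. This is (5) with $k\le n$. The weights have sum $1$, so (4) excludes $\lambda=0$. □

The Fritz John conditions [6, Theorem 4] were not needed above. They can now be read off, with no Slater or invexity assumption.

COROLLARY 1. *If $a$ is a weakly efficient solution of $(VP)$, then* (5) *holds for some $0\le k\le n+1$, $y^1,\dots,y^k\in J(a)$, and non-negative $\lambda_i,\mu_j$ with total sum $1$.*

*Proof.* If (4) fails, normalize a vanishing combination and take $\lambda=0$. If (4) holds, the preceding proof applies, since it used (3) and invexity only through (4). □

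We turn to proper efficiency. In [6, Theorem 6], the number of positive $\lambda_i$ is increased in stages, and the number of restrictions is reduced again at each stage. One application of Theorem 1 suffices if the sum of all the objectives is added to a multiple of each of them. This device comes from the Tchebycheff scalarizations of Choo and Atkins [7] and Kaliszewski [13]. It also bounds the objective multipliers explicitly.

THEOREM 2. *Under the hypotheses of Theorem* 1, *let $a$ be properly efficient with constant $K$. Then* (5) *holds for some $0\le k\le n$, $y^1,\dots,y^k\in J(a)$, $\mu\in\mathbb R^k_+$ and $\lambda\in\mathbb R^p$ with*

$$1\le\lambda_i\le1+pK,\qquad i=1,\dots,p.$$

*Proof.* Put $F_i=pKf_i+\sum_{\ell=1}^pf_\ell$. Given $x\in X$, let $\delta_\ell=f_\ell(x)-f_\ell(a)$ and choose $i$ with $\delta_i=\max_\ell\delta_\ell$. Weak efficiency gives $\delta_i\ge0$, and Definition 2 gives $-\delta_\ell\le K\delta_i$ whenever $\delta_\ell<0$. Therefore

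$$F_i(x)-F_i(a)=\sum_{\ell=1}^p(K\delta_i+\delta_\ell)\ge0 .$$

So $a$ is weakly efficient for $F=(F_1,\dots,F_p)$ on $X$. Apply Theorem 1 to $F$, and rescale so that the objective multipliers $\nu_i$ have sum $1$. Since $\sum_i\nu_i\nabla F_i(a)=\sum_i(1+pK\nu_i)\nabla f_i(a)$, we may take $\lambda_i=1+pK\nu_i$. □

*Remark* 1. The wording of [6, Theorem 6] also allows the hypotheses of the Fritz John theorem alone, although its proof uses those of Theorem 1 above. A constraint qualification cannot be omitted. Take $n=p=1$, $X_0=\mathbb R$, $f(x)=x$ and the single restriction $x^2\le0$. The only feasible point $a=0$ is properly efficient, but (5) forces $\lambda_1=0$.

*Remark* 2. The strong duality results [6, Theorems 8 and 11] depend on the necessary conditions only through [6, Theorem 5]. With the present proof, they too are obtained without separation or Carathéodory's theorem.
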